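# Polynomial Behavior of a Pivoting Algorithm for Sign-Invariant Nonconvex Quadratic Programs with Few Violated Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider quadratic programs with an arbitrary, possibly indefinite, objective and $n$ linear inequalities, drawn from any distribution that is invariant under reversing the inequalities. We give a randomized algorithm based on the lexicographic Lemke method. Except with probability $\delta$, either the problem is infeasible, or the algorithm returns a point whose value is at most the global minimum, or it returns a half-line on which the objective tends to $-\infty$. The output satisfies all but $O(\sqrt{n\log(n/\delta)})$ of the inequalities. The number of arithmetic operations is polynomial in $n$ and $1/\delta$, and no convexity, nondegeneracy or conditioning is assumed. For worst-case data the same task is NP-hard, even if $n^{0.99}$ inequalities may be violated.

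**Key words:** Average-case complexity, nonconvex quadratic programming, copositivity, Lemke's algorithm, sign-invariance.

## 1. Introduction

We study the quadratic program

$$\min\ f(x)=x^TQx+2c^Tx\quad\text{subject to}\quad Ax=b,\ \ x\ge 0, \tag{1}$$

where $Q$ is any symmetric $n\times n$ matrix and $A$ has at most $n$ rows. This problem is NP-hard. So is the special case of deciding whether a symmetric matrix $M$ is *copositive*, that is, whether $z^TMz\ge0$ for all $z\ge0$ [13].

Our probabilistic model is that of Todd [15]. We require only that $(Q,c,A,b)$ and $(SQS,Sc,AS,b)$ have the same distribution for every diagonal matrix $S$ with entries $\pm1$. For example, an adversary may choose the data, after which the sense of each inequality is decided by a coin. Todd proved that the lexicographic Lemke algorithm takes $O(n^2)$ expected steps on nondegenerate sign-invariant complementarity problems. For a nonconvex program this does not bear on the global minimum, since the algorithm may stop at a saddle point or on a ray.

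We show that the same algorithm, called polynomially many times, reaches the globally optimal value if a vanishing fraction of the inequalities may be violated. Our main result, Theorem 3, allows $O(\sqrt{n\log(n/\delta)})$ violations and fails with probability at most $\delta$. The equations and the remaining inequalities hold exactly, and no tolerance is allowed in the objective. The operation count depends on $n$ and $\delta$ alone. We do not know how to remove the violations, and the algorithm gives no certificate of optimality.

The quadratic bounds of Todd, of Adler and Megiddo [2], and of Adler, Karp and Shamir [1] were aimed at linear programming, for which strongly polynomial algorithms have now been announced [16]. The average-case results that we know for nonconvex problems use much more specific distributions. Chen, Peng and Zhang [5] show that minimizers over the simplex are sparse for certain matrices with independent entries. Burer and Ye [4] prove exactness of semidefinite relaxations for random problems with many more variables than constraints. Montanari and Richard [12] approximately optimize a Gaussian quadratic form over nonnegative unit vectors by message passing. Dudeja, Lu and Sen [6] analyze message passing for matrices $SMS$ when $M$ is delocalized and has nearly orthogonal rows. Here the data before the sign changes are arbitrary.

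The idea is to make use of termination on a ray, which is usually regarded as a failure of Lemke's algorithm. A ray exhibits a vector $z\ge0$ with $z^TMz<0$. Todd's model leaves room for only one complementary solution per sign pattern on average, and the algorithm can finish only at a solution with positive determinant. So negative principal minors force rays. From this we deduce that the algorithm exposes at least a $1/(2n)$ share of the sign patterns for which copositivity fails. Such a share is enough, because concentration of measure can be made algorithmic, as shown by Etesami, Mahloujifar and Mahmoody [8]. By changing few signs, we can move from a random pattern to one that is exposed.

Section 2 describes the two subroutines. Section 3 treats copositivity and section 4 treats problem (1). Section 5 discusses the worst case and the limits of the result.

## 2. The ray test and the repair procedure

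We count arithmetic operations, comparisons, and draws of uniform random numbers from $[0,1]$. Throughout, $0<\delta\le1/2$.

For $s\in\{\pm1\}^N$ let $S=\operatorname{diag}(s)$, and let $O_s=\{z:Sz\ge0\}$ be the corresponding orthant. Write $[k]=\{1,\dots,k\}$, and $M_K$ for the principal submatrix of $M$ indexed by $K$. The empty matrix is positive definite and has determinant 1. Random sign vectors $s$ and random index sets $K$ are always uniformly distributed.

Let $M$ be symmetric of order $N$. Call $(q,M)$ *regular* if every square submatrix of $[M,q]$ is nonsingular. This property passes to the leading subproblems, obtained by keeping the indices in $[k]$, and it implies Todd's nondegeneracy assumptions.

The lexicographic Lemke algorithm [10, 15] follows a path of solutions of

$$w=Mz+q+\lambda d,\qquad w\ge0,\ \ z\ge0,\ \ \lambda\ge0,\qquad w^Tz=0, \tag{2}$$

where $d=(\xi^N,\dots,\xi)^T$ and $\xi>0$ is sufficiently small. We use the following result.

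> **Todd's bound** [15, Theorem 1]. If $(q,M)$ is regular and $s$ is random, the expected number of steps on $(Sq,SMS)$ is at most $N(N+1)/4$.

For regular data and small $\xi$ the path is nondegenerate. Each edge belongs to a set $K$, with $w_i=0$ for $i\in K$ and $z_i=0$ for $i\notin K$. Since $M_K$ is nonsingular, the edge is parametrized by $\lambda$. The first edge has $K=\emptyset$ and is traversed with $\lambda$ decreasing. The sets of consecutive edges differ in one index, and no set occurs twice.

The path ends either at $\lambda=0$ or on an unbounded edge with $K\ne\emptyset$, called a ray. The direction $(\Delta w,\Delta z,\Delta\lambda)$ of a ray is nonnegative, with $\Delta\lambda>0$ and $\Delta w^T\Delta z=0$. Also $\Delta z\neq0$, since otherwise $\Delta w=\Delta\lambda\,d>0$ and $K$ would be empty. Hence

$$\Delta z^TM\Delta z=-\Delta\lambda\,d^T\Delta z<0. \tag{3}$$

**The ray test.** Fix a regular pair $(q,M)$ and a number $\eta\in(0,1)$. Given $s$, run the algorithm on every leading subproblem of $(Sq,SMS)$ and of $(-Sq,SMS)$, for at most $\lceil N^3/\eta\rceil$ steps each. We say that $s$ *passes* if some run ends on a ray. In that case take the first such run, pad $\Delta z$ with zeros, and put $z(s)=S\Delta z$. By (3),

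$$z(s)\in O_s,\qquad z(s)^TMz(s)<0. \tag{4}$$

Let $U$ be the set of sign vectors that pass. Note that $U=-U$.

**The repair procedure.** This procedure tries to turn $s$ into a nearby $s'\in U$. Put $\gamma=\eta/(2N)$. For a string $y$ of signs, let $p(y)$ be the fraction of its completions that lie in $U$. Set $s_1'=s_1$. For $i=2,\dots,N$, let $y=(s'_1,\dots,s'_{i-1})$ and

$$\beta_i=\frac{p(y,1)-p(y,-1)}{p(y,1)+p(y,-1)}. \tag{5}$$

With probability $|\beta_i|$ set $s_i'=\operatorname{sign}\beta_i$, and otherwise set $s_i'=s_i$. Finally, apply the ray test to $s'$.

We call this the *ideal* procedure. The actual procedure estimates each $p(y,\pm1)$ by applying the ray test to random completions, and takes $\beta_i=0$ if both estimates vanish. It uses enough samples that each estimate is within $\gamma\delta^2/(2N)$ of its target, except with probability $\delta/(2N)$. By Hoeffding's inequality, a number of samples polynomial in $N$, $1/\eta$ and $1/\delta$ suffices. The total number of pivots is then polynomial in these quantities on every input.

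**Symbolic parameters.** Our matrices will depend on at most three parameters, each sufficiently small or large in terms of the preceding ones. Their entries are polynomials of bounded degree in the parameters and their inverses. Any such polynomial has an *eventual sign*, that of its dominant term.

Tableau entries are quotients of minors. So each comparison made in a pivot step asks for the eventual sign of a polynomial of degree $O(N)$ in at most three variables. This can be found by interpolation in polynomially many operations. Only finitely many such polynomials can arise, so all symbolic runs agree with the ordinary runs for one real choice of the parameters. For an explicit list of polynomials, real values realizing their eventual signs can be computed from Cauchy's root bound, one parameter at a time.

To obtain regularity we add $\theta G$ to the matrix, where $\theta>0$ is small and $G=(1/(i+j-1))$ is the Hilbert matrix. The matrix $G$ is positive definite and all its minors are nonzero. Thus every minor of the sum is a nonzero polynomial, since its top coefficient in $\theta$ is a minor of $G$. A vector $q$ drawn uniformly from $[0,1]^N$ then makes the pair regular with probability one.

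## 3. The analysis for copositivity

We first estimate how often rays occur.

**Theorem 1.** *Let $(q,M)$ be regular, with $M$ symmetric of order $N$. Let $u$ be the probability that $M_K$ is not positive definite, and $\nu$ the probability that $SMS$ is not copositive. Let $\rho$ be the probability that the lexicographic Lemke algorithm, with no limit on its steps, ends on a ray for some leading subproblem of $(Sq,SMS)$. Then*

$$u/N\le\rho\le\nu\le2u.$$

Its algorithmic consequence needs no regularity.

**Theorem 2.** *Let $M$ be a random symmetric matrix of order $N$, distributed as $SMS$ for every sign matrix $S$. There is a randomized algorithm, using a number of operations polynomial in $N$ and $1/\delta$, with the following property. With probability at least $1-\delta$, either $M$ is copositive or the algorithm returns a vector $z$ with $z^TMz<0$ that has $O(\sqrt{N\log(N/\delta)})$ negative entries.*

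*For any given $\epsilon\in(0,1)$ one may also require that, apart from $O(\log(N/\delta)/(\epsilon\delta))$ of them, the squares of the negative entries sum to at most $\epsilon\|z\|^2$.*

The first lemma is a counting form of the familiar eigenvector test for copositivity [9].

**Lemma 1.** *For every symmetric $M$ we have $\nu\le2u$.*

*Proof.* Positive definiteness and failure of copositivity are open conditions. A sufficiently small perturbation therefore cannot decrease $\nu$ or increase $u$. So we may assume two properties that hold for almost every $M$. For each nonempty $K$, the least eigenvalue of $M_K$ is simple. Its unit eigenvector $v_K$, padded with zeros, has $(Mv_K)_i\ne0$ for all $i\notin K$.

Suppose that $SMS$ is not copositive. Let $z$ minimize $z^TMz$ over the unit vectors in $O_s$, and let $K$ be its support. The minimum is negative, so $M_K$ is not positive definite. The restriction of $z$ to $K$ is a local minimizer of the Rayleigh quotient of $M_K$, so $z=\pm v_K$.

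For $i\in K$ we have $s_i=\operatorname{sign}z_i$. For $i\notin K$, optimality gives $s_i(Mz)_i\ge0$, so $s_i=\operatorname{sign}(Mz)_i$. Thus each such $K$ accounts for at most two vectors $s$. ∎

The next lemma belongs to the index theory of complementary pivoting [7, 14]. We include its short proof.

**Lemma 2.** *If the path for a regular pair reaches $\lambda=0$ on the edge belonging to $K$, then $\det M_K>0$.*

*Proof.* We show that $\lambda$ decreases along an edge exactly when its determinant is positive. This holds on the first edge.

Suppose that the edges of $J$ and $J\cup\{i\}$ meet at $\lambda=\bar\lambda$. Set $w_j=0$ for $j\in J$ and $z_j=0$ for $j\notin J\cup\{i\}$. Eliminating the variables $z_j$, $j\in J$, from the equations in (2) gives

$$w_i=\pi z_i+\kappa(\lambda-\bar\lambda),\qquad \pi=\det M_{J\cup\{i\}}/\det M_J,$$

for some constant $\kappa$. Inside the edge of $J$ we have $z_i=0<w_i$, so $\kappa(\lambda-\bar\lambda)>0$. Inside the other edge we have $w_i=0<z_i$, so $\kappa(\lambda-\bar\lambda)$ has the sign of $-\pi$. The two edges thus lie on opposite sides of $\bar\lambda$ exactly when $\pi>0$. Hence $\lambda$ reverses direction exactly when the determinant changes sign. Since $\lambda$ decreases on the last edge, the lemma follows. ∎

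*Proof of Theorem 1.* By (3) we have $\rho\le\nu$, and Lemma 1 gives $\nu\le2u$.

Consider the leading subproblem of order $k$ and a set $J\subseteq[k]$. Let $(w,z)$ be the complementary basic solution belonging to $J$ for the unsigned data, with $\lambda=0$. By regularity, exactly one of $w_i,z_i$ is nonzero for each $i\le k$. The corresponding solution for the signed data is $(Sw,Sz)$, which is nonnegative with probability $2^{-k}$. By Lemma 2, only sets with positive determinant can end the path at $\lambda=0$. Therefore

$$\Pr(\text{run }k\text{ ends on a ray})\ \ge\ 1-2^{-k}\,\bigl|\{J\subseteq[k]:\det M_J>0\}\bigr|\ =\ \Pr(\det M_{K\cap[k]}<0). \tag{6}$$

If $M_K$ is not positive definite, Sylvester's criterion and regularity give $\det M_{K\cap[k]}<0$ for some $k$. So the right sides of (6) sum to at least $u$, and one of them is at least $u/N$. ∎

**Lemma 3.** *If $(q,M)$ is regular and $u\ge\eta$, then $\Pr(s\in U)\ge\gamma$.*

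*Proof.* By the last proof, some fixed run ends on a ray with probability at least $\eta/N$. By Todd's bound and Markov's inequality, this run exceeds $N^3/\eta$ steps with probability at most $\eta/(2N)$. ∎

We turn to the repair procedure. Part (a) below is a case of [8, Theorem 1.1]. Our proof uses a sequential coupling of the kind introduced by Marton [11], which also yields part (b).

**Lemma 4.** *Suppose that $\Pr(s\in U)\ge\gamma$. Apply the repair procedure to a random $s$, and put $D=\{i:s_i\ne s_i'\}$ and $\Lambda=8\ln(1/(\gamma\delta))$.*

*(a) With probability at least $1-5\delta$, we have $s'\in U$ and $|D|\le2\sqrt{N\Lambda}$.*

*(b) Let $\epsilon\in(0,1)$, and let the indices carry nonnegative weights of sum 1 that depend only on $s'$. With probability at least $1-7\delta$, the conclusion of (a) holds and $D$ has weight at most $\epsilon$ after at most $2\Lambda/(\epsilon\delta)$ of its elements are removed.*

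*Proof.* Consider first the ideal procedure. Since $U=-U$, formula (5) gives $\beta_1=0$, in agreement with $s_1'=s_1$. Given the earlier coordinates of $s'$, we have $s_i'=\sigma$ with probability $(1+\sigma\beta_i)/2$. Hence $s'$ is uniform on $U$, and

$$\prod_i(1+s_i'\beta_i)=1/\Pr(U)\le1/\gamma. \tag{7}$$

The conditional expectation of $(1+s_i'\beta_i)^{-1/2}$ is

$$\tfrac12\bigl(\sqrt{1+\beta_i}+\sqrt{1-\beta_i}\bigr)\le\sqrt{1-\beta_i^2/4}\le e^{-\beta_i^2/8}.$$

So $\prod_i(1+s_i'\beta_i)^{-1/2}e^{\beta_i^2/8}$ has expectation at most 1. With (7), this gives $E\exp(\sum_i\beta_i^2/8)\le\gamma^{-1/2}$. Except with probability $\delta$, then,

$$\sum_i\beta_i^2\le\Lambda. \tag{8}$$

Now condition on a vector $s'$ satisfying (8). This fixes every $\beta_i$, and the probability of the pair $(s,s')$ is a product over $i$. The events $i\in D$ are therefore conditionally independent. Each has probability $0$ or $|\beta_i|/(1+|\beta_i|)$, and so at most $|\beta_i|$.

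By Cauchy–Schwarz, $|D|$ has conditional mean at most $\sqrt{N\Lambda}$. By Hoeffding's inequality it exceeds $2\sqrt{N\Lambda}$ with probability at most $e^{-2\Lambda}\le\delta$.

For (b), put $\alpha=\epsilon\delta$. The number of $i\in D$ with $|\beta_i|>\alpha$ has conditional mean at most $\Lambda/\alpha$. By Chernoff's bound it exceeds $2\Lambda/\alpha$ with probability at most $e^{-\Lambda/3}\le\delta$. The other elements of $D$ have expected weight at most $\alpha$, so their weight exceeds $\epsilon$ with probability at most $\delta$.

It remains to couple the actual procedure with the ideal one so that they differ with probability at most $3\delta$. The minimal strings $y$ with $p(y)<\gamma\delta$ have disjoint sets of completions, which together contain at most a fraction $\delta$ of $U$. So the ideal procedure meets such a string with probability at most $\delta$. Some estimate is inaccurate with probability at most $\delta$. When $p(y)\ge\gamma\delta$ and both estimates are accurate, the error in $\beta_i$ is at most $\delta/N$. Using the same random number in both procedures, they then part at step $i$ with probability at most $\delta/N$. Summing over $i$ completes the proof. ∎

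*Proof of Theorem 2.* The algorithm draws a random $s$ and replaces its input $M$ by $M'=SMS$. By sign-invariance, $M'$ is independent of $s$, and we condition on $M'$. The nonnegative orthant of the input has become $O_s$.

Apply the repair procedure to $s$, using $M'+\theta G$, a random $q$, and $\eta=\delta$. If $s'$ passes, choose a real $\theta>0$ for which (4) holds, and return $z=Sz(s')$. Then $z^TMz<0$, and the negative entries of $z$ have their indices in $D$.

Suppose that $M'$ takes a negative value on $O_s$ with probability less than $2\delta$. Then the failure probability is less than $2\delta$, whatever the algorithm does. Otherwise $M'+\theta G$ has $\nu\ge2\delta$ for small $\theta$, and so $u\ge\delta$ by Lemma 1. Lemmas 3 and 4 now apply, with weights $z_i(s')^2/\|z(s')\|^2$ and $\Lambda=O(\log(N/\delta))$. Replacing $\delta$ by $\delta/7$ gives the theorem. ∎

## 4. The analysis for quadratic programming

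We return to problem (1), under one assumption.

**(Sign-invariance)** The data $(Q,c,A,b)$ and $(SQS,Sc,AS,b)$ have the same distribution for every sign matrix $S$.

This includes Todd's model for the constraints $Ax\le b$, $x\ge0$, with $Q$ transformed along with the variables. To see this, add slack variables and multiply each equation by an independent random sign.

Let $v\in[-\infty,+\infty]$ be the optimal value of (1).

**Theorem 3.** *There is a randomized algorithm, using a number of operations polynomial in $n$ and $1/\delta$, with the following property. For every sign-invariant distribution, with probability at least $1-\delta$ over the data and the algorithm's choices, either (1) is infeasible or the algorithm returns*

- *a point $x$ with $Ax=b$ and $f(x)\le v$, or*
- *a half-line in $\{x:Ax=b\}$ along which $f\to-\infty$.*

*In both cases, all but $O(\sqrt{n\log(n/\delta)})$ of the inequalities $x_i\ge0$ hold on the whole output.*

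As before, the algorithm begins by applying a random sign matrix to its input. We may thus regard $(Q,c,A,b)$ as fixed and known, with constraints $s_ix_i\ge0$ for a random $s$. Write $P_s$ for this problem and $v(s)$ for its value.

We homogenize by adding a coordinate with index 0, placed first, so that $N=n+1$. For real $t$ and $z=(z_0,x)$, define a symmetric matrix $H_t$ and a matrix $C$ by

$$z^TH_tz=x^TQx+2z_0c^Tx-tz_0^2,\qquad Cz=Ax-z_0b.$$

For $K\subseteq\{0,\dots,n\}$ let

$$V_K=\{z:Cz=0,\ z_i=0\text{ for }i\notin K\},\qquad L_K=\{x:(1,x)\in V_K\}.$$

Put $\tau(K)=-\infty$ if $V_K$ contains a vector $(0,x)$ with $x^TQx<0$. Otherwise let $\tau(K)$ be the infimum of $f$ on $L_K$, which is $+\infty$ if $L_K$ is empty. No inequalities are involved, so $\tau(K)$ can be computed by Gaussian elimination. Since $z^TH_tz=z_0^2(f(x/z_0)-t)$ when $z_0\ne0$,

$$H_t\text{ takes a negative value on }V_K\iff\tau(K)<t. \tag{9}$$

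The next lemma compares random inequalities with random equations.

**Lemma 5.** *For every $t\in[-\infty,+\infty]$ we have $\Pr(v(s)<t)\le2\Pr(\tau(K)<t)$.*

*Proof.* Both $v$ and $\tau$ take finitely many values, so it suffices to treat real $t$. Let $M=H_t+\theta I+\Omega C^TC$.

If $v(s)<t$, some $z=(1,x)\in O_{(1,s)}$ has $Cz=0$ and $z^TH_tz<0$. Choose one such $z$ for each such $s$, and take $\theta>0$ so small that $z^TMz<0$ for all of them. This does not involve $\Omega$. Then $M$ takes negative values on both orthants $O_{\pm(1,s)}$, so $\nu\ge\Pr(v(s)<t)$.

If $\tau(K)\ge t$, then $H_t+\theta I$ is positive definite on $V_K$ by (9). By Finsler's lemma, $M_K$ is positive definite for all large $\Omega$. Hence $u\le\Pr(\tau(K)<t)$ for large $\Omega$. Now apply Lemma 1. ∎

This lemma lets us choose a target value without looking at $s$. Put $R=\lceil1/\delta\rceil$ and $\eta=\delta/R$. Draw independent random sets $K_1,\dots,K_R$, and let

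$$t^*=\min_j\tau(K_j),\qquad F(t)=\Pr(\tau(K)\le t).$$

**Lemma 6.** *With probability at least $1-3\delta$, both $t^*\le v(s)$ and $F(t^*)\ge\eta$.*

*Proof.* A further independent set $K$ has $\tau(K)<t^*$ with probability at most $1/(R+1)$, by symmetry. Since $t^*$ is independent of $s$, Lemma 5 gives $\Pr(v(s)<t^*)\le2\delta$.

Next, $F$ is the distribution function of each $\tau(K_j)$, so $\Pr(F(\tau(K_j))<\eta)\le\eta$. Hence $\Pr(F(t^*)<\eta)\le R\eta=\delta$. ∎

If $t^*=+\infty$, the algorithm stops without output. Otherwise it forms

$$M=H_t+\theta G+\Omega C^TC,\qquad t=\begin{cases}t^*+\varepsilon&\text{if }t^*\text{ is finite},\\-1/\varepsilon&\text{if }t^*=-\infty.\end{cases} \tag{10}$$

The parameters are symbolic: first $\varepsilon>0$ is small, then $\theta>0$ is small, and then $\Omega$ is large. Because $\tau$ takes finitely many values,

$$\tau(K)<t\iff\tau(K)\le t^*. \tag{11}$$

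The algorithm draws $q$ and a random sign $\sigma$, and applies the repair procedure to the uniformly distributed vector $\sigma(1,s)$. The first coordinate is never changed, so the result has the form $\sigma(1,s')$. If it passes the ray test, multiplying the vector in (4) by $\sigma$ gives

$$z\in O_{(1,s')},\qquad z^TMz<0. \tag{12}$$

We must still remove the parameters.

**Lemma 7.** *From the vector in (12) one can compute, in polynomially many operations, one of the following real objects:*

*(i) a feasible point $x$ of $P_{s'}$ with $f(x)\le t^*$;*

*(ii) a feasible half-line of $P_{s'}$ along which $f\to-\infty$;*

*(iii) a vector $g\in O_{s'}$ with $Ag=0$ and $g^TQg<0$.*

*Proof.* After multiplication by a positive common denominator, the entries of $z$ are polynomials of degree $O(n)$ in $\varepsilon^{\pm1}$, $\theta$ and $\Omega$. Write $z=\Omega^r\bar z+(\text{lower powers of }\Omega)$, with $\bar z\ne0$. Then $\bar z\in O_{(1,s')}$.

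The coefficient of $\Omega^{2r+1}$ in $z^TMz$ is $\|C\bar z\|^2$, so (12) forces $C\bar z=0$. Also $z^T(H_t+\theta G)z<0$, and the coefficient of $\Omega^{2r}$ gives $\bar z^T(H_t+\theta G)\bar z\le0$. Since $G$ is positive definite, $\bar z^TH_t\bar z<0$.

If $\bar z_0=0$, suitable real values of $\varepsilon$ and $\theta$ give (iii). Otherwise, dividing by $\bar z_0$ gives a feasible point $x$ of $P_{s'}$ with $f(x)<t$. Let $K$ consist of 0 and the support of $x$, and make one of two moves.

*Case 1: $f$ is bounded below on $L_K$.* Then $f$ is convex there and has a minimizer $x^K$, which we compute from the real data. Move from $x$ towards $x^K$, which does not increase $f$. If $x^K$ is feasible, then $f(x^K)=\tau(K)<t$, and (11) gives (i). Otherwise stop when a further coordinate becomes zero.

*Case 2: $f$ is unbounded below on $L_K$.* Then there is a real direction $g$ parallel to $L_K$ that has either negative curvature, or zero curvature and the same nonzero slope at all points of $L_K$. Choose its sign so that the slope at $x$ is nonpositive. Along $g$ the function $f$ decreases to $-\infty$. If the whole half-line is feasible, suitable real values of the parameters give (ii). Otherwise stop when a further coordinate becomes zero.

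Each move that does not finish reduces the support, so there are at most $n+1$ moves. In homogeneous coordinates $z$, a move blocked by index $i$ replaces $z$, up to sign, by

$$z_i\,(1,x^K)-x^K_i\,z\qquad\text{or}\qquad z-(z_i/g_i)(0,g).$$

These maps are linear with real coefficients, so the degrees in the parameters do not grow. ∎

*Proof of Theorem 3.* Suppose that $t^*<+\infty$ and $F(t^*)\ge\eta$. By (9) and (11), the matrix (10) has $u\ge F(t^*)\ge\eta$. It is independent of $s$, so Lemmas 3 and 4(a) apply.

Combine this with Lemma 6. Outside an event of probability $8\delta$, if $P_s$ is feasible then $t^*\le v(s)<+\infty$, and we obtain (12) with $s'$ differing from $s$ in at most $2\sqrt{N\Lambda}$ places. Here $\Lambda=O(\log(n/\delta))$. Outcomes (i) and (ii) of Lemma 7 are then outputs of the required kind.

For outcome (iii) we need a base point. Run the same algorithm for the same $s$, with the objective replaced by zero. Outcomes (ii) and (iii) cannot occur in that run. So, outside a further event of probability $8\delta$, if $P_s$ is feasible we obtain $\bar x$ with $A\bar x=b$ that violates at most $2\sqrt{N\Lambda}$ inequalities. The half-line from $\bar x$ in direction $g$ violates at most $4\sqrt{N\Lambda}$ inequalities, and $f\to-\infty$ along it.

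Every stage uses a number of operations polynomial in $n$ and $1/\delta$. Replacing $\delta$ by $\delta/16$ and undoing the initial sign change proves the theorem. ∎

## 5. Comparison with the worst case

Allowing violations does not by itself make the problem easy.

**Proposition.** *Fix $\kappa\in(0,1)$. It is NP-hard to produce, for every feasible instance of (1), an output as in Theorem 3 that violates at most $n^{1-\kappa}$ inequalities.*

*Proof.* Take a subset-sum instance $a^Ty=b$, $y\in\{0,1\}^p$. Minimize $\sum_jy_j(1-y_j)$ subject to $a^Ty=b$ and $y\ge0$. For each $j$, add $r$ nonnegative variables constrained to equal $y_j$, and $r$ constrained to equal $1-y_j$. Then $n\le3pr$, and we can choose $r$ polynomial in $p$ with $r^\kappa>3p$. This gives $r>n^{1-\kappa}$.

An output with fewer than $r$ violations has $0\le y\le1$, so it cannot be a half-line. If the subset-sum instance is solvable, then $v=0$, and the output is a solution of that instance. ∎

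We close with the limits of Theorem 3. Its polynomial has high degree, because of the sampling in (5), and we do not propose the method for computation. Its probability is unconditional, as in [15]. If a distribution is feasible with probability $\phi$, a guarantee conditional on feasibility requires replacing $\delta$ by $\phi\delta$.

The lack of a certificate may be unavoidable. Bandeira, Kunisky and Wein [3] conjecture, with supporting evidence, that for Gaussian matrices no subexponential algorithm can certify a bound over the nonnegative unit vectors that is asymptotically better than the eigenvalue bound. That distribution is sign-invariant.

The main open question is whether the violations can be removed. With none allowed, Theorem 1 guarantees success on only a $1/(2N)$ share of the sign patterns for which copositivity fails.
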